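# A Fourier Analysis of Distributional TD Learning with Linear Function Approximation: Lower Bounds in the Number of Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees of Peng, Jin, Zhang and Zhang (2025) for linear-categorical TD learning (Linear-CTD) can be strengthened in their on-policy setting. Their sample complexity is free of the number $K$ of supports and covers Lipschitz statistics of the return. In the tabular case, every bounded statistic can be learned at a cost logarithmic in $K$. We show that with linear features the cost of a statistic is governed instead by the $L^1$ norm of its Fourier transform. We prove an upper bound for Linear-CTD and, statistic by statistic, a minimax lower bound that matches it up to logarithms for a fixed discount factor. Even on a fixed finite state space, the probability of one event can require $K^{1-\beta}$ samples, for any prescribed $\beta>0$. The threshold for $K$-free rates is Hölder exponent $1/2$. We also show that the worst-case squared Wasserstein discretization error is of exact order $K^{-1}(1-\gamma)^{-5/2}$, whereas the tabular error decays like $K^{-2}$.

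## 1 Introduction

Distributional policy evaluation estimates the law of the discounted return of a policy (Bellemare et al., 2017, 2023). One estimate then serves many statistics, such as expected utilities and probabilities of events. The standard algorithm is categorical temporal difference (TD) learning, which stores each law on $K+1$ equally spaced supports.

In the tabular case, learning the return distribution in the $1$-Wasserstein distance costs no more than learning its mean (Rowland et al., 2024; Peng et al., 2024). Peng et al. (2025) carried this conclusion over to linear function approximation. They proved that Linear-CTD reaches its fixed point at a rate free of $K$, and that discretization contributes at most $K^{-1}(1-\gamma)^{-3}$ to the squared error. Both results fall short of what positivity gives in the tabular case. There, every bounded statistic is cheap and the squared discretization error is of order $K^{-2}$. Linear-CTD works with signed measures, so the tabular arguments do not apply to it. *Are the two gaps artifacts of the analysis, or does linear function approximation make some properties of the return harder to learn?*

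We prove that both gaps are real and compute their size. Tabular backups preserve total variation. With linear features only the Fourier transform stays bounded, and total variation can grow almost like $\sqrt K$.

**Notation.** Throughout, $\gamma\in[1/2,1)$, $H=(1-\gamma)^{-1}$, $K\ge2$ and $\iota=H/K$. The symbols $\lesssim,\gtrsim,\simeq$ hide constants that depend only on their subscripts. We identify a signed measure on $\{k\iota\}_{k=0}^K$ with its sequence of masses. A *statistic* is a finitely supported real sequence $f$ on $\mathbb Z$, and $\langle f,\nu\rangle=\sum_kf_k\nu_k$. With $\Lambda(x)=(1-|x|)_+$, set
$$\tilde f(x)=\sum_kf_k\Lambda(x-k),\qquad \hat f(\xi)=\sum_kf_ke^{\mathrm ik\xi},\qquad \|f\|_A=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat f|.$$
The Wiener norm $\|f\|_A$ lies between $\max_k|f_k|$ and $(\sum_kf_k^2)^{1/2}$. Working in *grid units* means dividing rewards and returns by $\iota$.

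**Contributions.** Let $\lambda$ be a lower bound on the eigenvalues of the feature covariance.

- *Estimation.* For fixed $\gamma$ and up to logarithms, a statistic $f$ of the fixed point has sample complexity $\|f\|_A^2/(\lambda\varepsilon^2)$. Linear-CTD with step size $1/4$ attains this rate. The lower bound holds for each $f$ supported in the middle half of the grid, once $\lambda\lesssim_\gamma1/K$ (Theorems 4.1 and 4.2).
- *Fixed dimension.* With states and features that do not depend on $K$, one event can require $K^{1-\beta}$ samples. Linear-CTD pays this price even when the features are exact (Theorem 4.3).
- *Approximation.* The discretization term $H^3/K$ of Peng et al. can be improved to $H^{5/2}/K$, and no further (Theorem 3.1).

**Organization.** Section 2 fixes the setting and the tabular benchmark. Section 3 studies the fixed point, and Section 4 its estimation. Section 5 explains the proofs, and Section 6 concludes. Related work and complete proofs are in the appendices.

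## 2 Backgrounds

### 2.1 Linear-Categorical TD Learning

A fixed policy induces a Markov reward process on a Polish state space, with rewards in $[0,1]$ and a unique stationary law $\mu$. Let $\eta^\pi(s)$ be the law of the return from $s$. We observe $T$ independent transitions $(s,r,s')$ with $s\sim\mu$.

The features satisfy $\|\phi(s)\|\le1$ and $\Sigma=\mathbb E_\mu\phi\phi^\top\succeq\lambda I$. We assume that their span contains the constants. A process with such features is a *$\lambda$-instance*. The features are *exact* if $s\mapsto\eta^\pi(s)(B)$ lies in their span for every Borel set $B$.

Let $\Pi_K$ be the categorical projection. The categorical backup is the pushforward by $x\mapsto r+\gamma x$, followed by $\Pi_K$:
$$(\mathcal B_r\nu)_k=\sum_j\nu_j\Lambda(r/\iota+\gamma j-k),\qquad \mathcal P\eta(s)=\mathbb E[\mathcal B_r\eta(s')\mid s].$$
Let $\Pi$ be the $L^2(\mu)$ projection onto the feature span, applied to each mass separately. The distances $W_1$ and $\ell_2$ are the $L^1$ and $L^2$ distances between distribution functions, so $W_1\le\sqrt H\ell_2$. A subscript $\mu$ denotes the root mean square over $s\sim\mu$.

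Each $\mathcal B_r$ is a $\sqrt\gamma$-contraction in $\ell_2$. Hence
$$\eta^\star=\Pi\mathcal P\eta^\star$$
has a unique solution of mass one (Peng et al., 2025, Theorem 3.1).

Linear-CTD maintains $\eta_t(s)=\nu_0+\phi(s)^\top\mathbf m_t$. Here $\nu_0$ is uniform on the grid and $\mathbf m_t$ is a vector of zero-mass measures. Starting from $\mathbf m_0=0$, it iterates
$$\mathbf m_{t+1}=\mathbf m_t-\alpha\phi(s_t)\big[\eta_t(s_t)-\mathcal B_{r_t}\eta_t(s_t')\big].$$
Its output $\bar\eta_T$ is the average of $\eta_{T/2},\dots,\eta_T$, for even $T$.

As in Peng et al. (2025), the estimation target is $\eta^\star$. An estimator $V$ of the function $s\mapsto\langle f,\eta^\star(s)\rangle$ has risk
$$\mathcal R_f=\mathbb E\,\big\|V-\langle f,\eta^\star(\cdot)\rangle\big\|_{L^2(\mu)}^2.$$
For Linear-CTD, $V=\langle f,\bar\eta_T(\cdot)\rangle$.

### 2.2 The Tabular Benchmark

With one-hot features, $\eta^\star$ is the tabular fixed point $\eta^\circ=\mathcal P\eta^\circ$, which consists of probability measures. Appendix B proves two elementary consequences.

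**Proposition 2.1.** *With one-hot features, $W_1^2(\eta^\circ(s),\eta^\pi(s))\le H^3/(4K^2)$ for every $s$. For each $f$ with $\max_k|f_k|\le1$, some estimator has $\mathcal R_f\lesssim H\log(KT)/(\lambda T)$.*

## 3 The Linear-Categorical Fixed Point

Write $\xi_j=\xi+2\pi j$ and $h(\xi)=\sin^2(\xi/2)$. Let $q(\omega)=4h(\omega)/\omega^2$, the Fourier transform of $\Lambda$. For $2\pi$-periodic functions define
$$Qu(\xi)=\sum_{j\in\mathbb Z}q(\xi_j)\,u(\gamma\xi_j),\qquad G=\sum_{j\ge0}Q^j.$$
The operator $Q$ is a Markov kernel on frequencies, and it dominates every categorical backup.

**Lemma 3.1.** *We have $Q1=1$, $Qh=\gamma h$, and*
$$\widehat{\mathcal B_r\nu}(\xi)=\sum_jq(\xi_j)\,e^{\mathrm i\xi_jr/\iota}\,\hat\nu(\gamma\xi_j).$$

For a family $e=(e(s))_s$ of signed measures, put $S_e(\xi)=(\mathbb E_\mu|\widehat{e(s)}(\xi)|^2)^{1/2}$. The mean squared TD error of the fixed point at frequency $\xi$ is
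$$v(\xi)=\mathbb E\big|\widehat{\mathcal B_r\eta^\star(s')}(\xi)-\widehat{\eta^\star(s)}(\xi)\big|^2.$$

**Proposition 3.1.** *In every instance, $S_{\eta^\star}^2+Gv\le1$.*

By Parseval's identity, the total variation of $\eta^\star(s)$ is therefore at most $\sqrt{K+1}$ in root mean square. Theorem 4.3 shows that the exponent is optimal. The proposition also leads to the sharp approximation error.

**Theorem 3.1 (Approximation Error).** *In every instance,*
$$W_{1,\mu}^2(\eta^\pi,\eta^\star)\lesssim\frac{H^{5/2}}K+H^2\,\ell_{2,\mu}^2(\Pi_K\eta^\pi,\Pi\Pi_K\eta^\pi).$$
*Conversely, there is a universal $C$ such that for each $K\ge CH$, some finite instance with exact features has $W_{1,\mu}^2(\eta^\pi,\eta^\star)\gtrsim H^{5/2}/K$.*

**Remark 1 (Comparison with Existing Approximation Bounds).** Proposition 3.2 of Peng et al. (2025) has the same second term, and first term $H^3/K$. With exact features, accuracy $\varepsilon$ requires $H^{5/2}/\varepsilon^2$ supports in the worst case, against at most $H^{3/2}/\varepsilon$ in the tabular case. The example has dimension of order $K\sqrt H$. It concerns $\eta^\star$ itself, without post-processing.

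## 4 Non-Asymptotic Statistical Analysis

### 4.1 Upper Bound for Every Statistic

**Theorem 4.1 ($L^2$ Convergence).** *Let $\alpha=1/4$ and $T\ge H\log(6K)/\lambda$. In every $\lambda$-instance and for every statistic $f$, Linear-CTD satisfies*
$$\mathcal R_f\lesssim\frac H{\lambda T}\left(\int_{-\pi}^\pi|\hat f(\xi)|\sqrt{\log(e+K|\xi|)}\,d\xi\right)^2\lesssim\frac{H\log K}{\lambda T}\,\|f\|_A^2.$$

Call $f$ *$\kappa$-Hölder* if $f_k=F(k/K)$, where $F$ is supported in $[-1,2]$ and $|F(x)-F(y)|\le|x-y|^\kappa$.

**Corollary 4.1.** *Under the same conditions:*

1. *If $f$ is $\kappa$-Hölder with $\kappa>1/2$, then $\mathcal R_f\lesssim_\kappa H/(\lambda T)$.*
2. *If $f$ is $\kappa$-Hölder with $\kappa<1/2$, then $\mathcal R_f\lesssim_\kappa HK^{1-2\kappa}\log K/(\lambda T)$.*
3. *If $f$ is the indicator of a set of supports, then $\mathcal R_f\lesssim HK\log K/(\lambda T)$.*
4. *The expected $\mu$-weighted squared Kolmogorov–Smirnov distance between $\bar\eta_T$ and $\eta^\star$ is $\lesssim H\log^3K/(\lambda T)$.*

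### 4.2 Minimax Lower Bounds

The Wiener norm is necessary for each individual statistic.

**Theorem 4.2 (Lower Bound for Every Statistic).** *For each $\gamma$ there are $K_\gamma,c_\gamma>0$ with the following property. Let $K\ge K_\gamma$, $\lambda\le c_\gamma/K$ and $T\ge1/\lambda$. Let $f$ be any statistic supported in $[K/4,3K/4]$. Then every estimator has, on some $\lambda$-instance,*
$$\mathcal R_f\ge\frac{c_\gamma}{\lambda T\log K}\,\|f\|_A^2.$$

For a uniformly random subset $B$ of the middle supports, Khintchine's inequality gives $\mathbb E\|1_B\|_A\simeq\sqrt K$. Such an event costs about $K$ times more than the mean, and about $K$ times more than in a tabular instance with the same $\lambda$.

The instances of Theorem 4.2 have dimension proportional to $K$. The next result removes this dependence.

**Theorem 4.3 (Fixed Dimension).** *Fix $\gamma$ and $\beta\in(0,1)$. There are a finite state space, a feature map, instances $(\mathcal M_\delta)_{|\delta|\le1/2}$ and a constant $c>0$, all independent of $K$, with the following property. For every sufficiently large $K$, some indicator $f=1_B$ satisfies (1) and (2).*

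1. *Every estimator has $\sup_\delta\mathcal R_f\ge cK^{1-\beta}/T$, for every $T\ge1$.*
2. *In $\mathcal M_0$ the features are exact and $\eta^\star=\eta^\circ$. Yet Linear-CTD with any constant $\alpha\in(0,1]$ has $\liminf_{T\to\infty}T\mathcal R_f\ge cK^{1-\beta}$ on $\mathcal M_0$.*

*For each $\kappa\in(0,1/2)$, both bounds hold for some $\kappa$-Hölder statistic with $K^{1-2\kappa-\beta}$ in place of $K^{1-\beta}$. In $\mathcal M_{1/2}$, some $\eta^\star(s)$ has negative mass at least $cK^{(1-\beta)/2}$.*

**Remark 2 (Comparison with the Wasserstein Guarantee).** Theorem 4.1 of Peng et al. (2025) gives a $K$-free rate for Lipschitz statistics. Such a rate extends to every Hölder exponent above $1/2$. It extends to no exponent below $1/2$, for any algorithm, even if the statistic is known in advance.

**Remark 3 (The Estimation Target).** Theorems 4.2 and 4.3(1) concern $\eta^\star$. They do not exclude better estimators of $\eta^\pi$ that assume exact features. Theorem 4.3(2) is proved as a variance bound, so it also applies when Linear-CTD is compared with $\eta^\pi$.

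## 5 Proof Outlines

### 5.1 Analysis at a Single Frequency

A backup multiplies Fourier coefficients by phases and averages them with $Q$. The projection $\Pi$ does not increase their $L^2(\mu)$ norm. The error therefore satisfies an inequality $u\le Qu+w$, where $w$ measures discretization or sampling noise. Since $Qh=\gamma h$, frequencies fall below $1/K$ within about $H\log K$ steps. By Proposition 3.1, the TD variance accumulated along the way is at most one.

### 5.2 Key Steps in the Lower Bounds

**Tied pairs.** Let $N=4^k$ and $U=(\frac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes k}$. This matrix is symmetric and orthogonal, has entries $\pm N^{-1/2}$, and satisfies $U\mathbf 1=\mathbf 1$.

The *even* and *odd parts* of a function on a pair of states $(a^+,a^-)$ are half the sum and half the difference of its two values. In a finite state space, take disjoint pairs $a_1^\pm,\dots,a_N^\pm$ and $b_1^\pm,\dots,b_N^\pm$, with all $4N$ states of equal mass. Let $g_a,g_b\in\mathbb R^N$ collect the odd parts of a function $g$. The features *tie $b$ to $a$* if their span is $\{g:g_b=Ug_a\}$.

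**Lemma 5.1.** *For these features, $\Pi$ replaces $(g_a,g_b)$ by $(m,Um)$, where $m=(g_a+Ug_b)/2$. It changes nothing else.*

*Proof.* Even parts, odd parts and the remaining coordinates are orthogonal. The stated $m$ minimizes $\|m-g_a\|^2+\|Um-g_b\|^2$. ∎

Applied to $N$ measures of equal size and disjoint support, $U$ multiplies total variation by $\sqrt N$. One application gives Theorem 3.1. Feeding the output back, as in the Rudin–Shapiro recursion, gives Theorem 4.3.

**Matching a given statistic.** Two consecutive rewards $z$ and $y$ shift the return by $z+\gamma y$. Features can weight this pair by any kernel of bounded operator norm. We use the kernel $\tilde g(z+\gamma y)$, where $\hat g$ is essentially the phase of $\hat f$. Pairing the result with $f$ produces $\|f\|_A$.

## 6 Conclusions

With linear features, the cost of learning a statistic of the categorical fixed point is set by its Wiener norm. For smooth statistics this cost is comparable to that of the mean. For rough statistics it is polynomial in $K$, although the tabular cost is logarithmic. The same loss of positivity slows the Wasserstein discretization rate from $K^{-1}$ to $K^{-1/2}$. A factor $\log^2K$ remains between Theorems 4.1 and 4.2, and we have not determined the optimal dependence on $H$ for each statistic.

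## A Related Work

**Distributional Reinforcement Learning.** Rowland et al. (2018) introduced the Cramér analysis of categorical methods. Bellemare et al. (2019) and Lyle et al. (2019) studied signed linear models, and the former observed negative masses in experiments. The closest work after Peng et al. (2025) is Jin et al. (2025). It adds variance reduction and an instance-dependent asymptotic lower bound, within the Cramér and Wasserstein geometry where rates are free of $K$. Peng and Zhang (2026) treat smooth and nonsmooth functionals for nonparametric distributional TD. The Bellman equation for characteristic functions is used by Farahmand (2019) and Cai et al. (2026). Lemma 3.1 is its counterpart after categorical projection.

**Stochastic Approximation.** Averaging with a universal constant step size follows Bach and Moulines (2013). The energy identity in Appendix D.1 is a relative of the gradient splitting of Liu and Olshevsky (2021). Proposition 3.1 is a total-variance bound in the spirit of Azar et al. (2013). Geometric error amplification by least squares is known off-policy (Wang et al., 2021). Here it occurs with stationary on-policy data.

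**Harmonic Analysis.** The exponent $1/2$ and the dyadic argument in Appendix D.2 come from Bernstein's theorem on absolutely convergent Fourier series (Katznelson, 2004, Chapter I). Appendix D.3 is modeled on the description of Toeplitz Schur multipliers by Fourier transforms (Bennett, 1977). The signs in Appendix D.4 are of Golay–Rudin–Shapiro type (Rudin, 1959).

## B Omitted Results and Proofs in Section 2

Use grid units. Let $\mathrm{rd}(x)$ equal the integer $k$ with probability $\Lambda(x-k)$. Run a trajectory for $n$ steps, draw $X_n\sim\eta^\circ(s_n)$, and set $X_t=\mathrm{rd}(r_t+\gamma X_{t+1})$ backwards. Then $X_0\sim\eta^\circ(s_0)$ and
$$X_0=\sum_{t<n}\gamma^t(r_t+\epsilon_t)+\gamma^nX_n.$$
Given the trajectory and $X_n$, the rounding errors $\epsilon_{n-1},\dots,\epsilon_0$ are martingale differences. They are bounded by $1$ and have variance at most $1/4$. Orthogonality and Azuma's inequality give
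$$\mathbb E\Big(\sum_t\gamma^t\epsilon_t\Big)^2\le H/4,\qquad\mathbb E\Big(\sum_t\gamma^t\epsilon_t\Big)^4\lesssim H^2.\tag{1}$$
Letting $n\to\infty$ gives $W_1\le\iota\sqrt H/2$ in the original units. This is the first claim of Proposition 2.1.

For the second claim take $n=\lceil H\log(KT)\rceil$. We may assume $\lambda T\ge16n$, since otherwise the zero estimator suffices. By Chernoff's bound, all states are sampled at least $\lambda T/2$ times, except with probability $\lambda^{-1}e^{-\lambda T/8}\le1/T$. On the exceptional event output zero.

Otherwise, for each initial state, assemble $\lfloor\lambda T/(2n)\rfloor$ independent trajectories of length $n$, using each sample at most once. Run the recursion from $X_n=0$ and average $f_{X_0}$. The variance is $\lesssim n/(\lambda T)$. Backups contract $W_1$ by $\gamma$, and $f$ is $2$-Lipschitz on the integers. So the bias is at most $2\gamma^nK\le2/T$. ∎

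## C Omitted Results and Proofs in Section 3

### C.1 Proofs of Lemma 3.1 and Proposition 3.1

The $1$-periodic function $x\mapsto e^{-\mathrm i\xi x}\sum_k\Lambda(x-k)e^{\mathrm ik\xi}$ has Fourier coefficients $q(\xi_j)$. Thus
$$\sum_k\Lambda(x-k)e^{\mathrm ik\xi}=\sum_jq(\xi_j)e^{\mathrm i\xi_jx}.$$
This gives the formula for $\widehat{\mathcal B_r\nu}$, and $x=0$ gives $Q1=1$. Parseval's identity on $[0,1]$ gives
$$Qh(\xi)=h(\xi)\sum_j\Big|\int_0^\gamma e^{-\mathrm i\xi_jx}dx\Big|^2=\gamma h(\xi).$$
This proves Lemma 3.1.

We record two consequences. Since $s'\sim\mu$, the inequalities of Minkowski and Jensen give
$$\big(\mathbb E|\widehat{\mathcal B_re(s')}|^2\big)^{1/2}\le QS_e\le(QS_e^2)^{1/2}.\tag{2}$$
This also holds for random $e$ independent of the transition, with the expectation over $e$ included in $S_e$.

Next, $Q^j\sqrt h\le\gamma^{j/2}\sqrt h$ by Jensen's inequality. Hence $Q^ju\to0$ whenever $u=O(\sqrt h)$. For such $u$ and any $w\ge0$,
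$$u\le Qu+w\quad\Longrightarrow\quad u\le Gw.\tag{3}$$
In particular, (3) applies to $u=S_e$ when $e$ has zero mass.

By the fixed-point equation, $\widehat{\eta^\star(s)}$ is the orthogonal projection of $\widehat{\mathcal B_r\eta^\star(s')}$ onto the span of $\phi(s)$. Pythagoras and (2) give $v\le QS_{\eta^\star}^2-S_{\eta^\star}^2$. Apply $Q^j$ and sum over $j$. Since $S_{\eta^\star}^2-1=O(\sqrt h)$, the sum telescopes to $Gv\le1-S_{\eta^\star}^2$. ∎

### C.2 Proof of the Upper Bound in Theorem 3.1

Put $\eta^K=\Pi_K\eta^\pi$, $\Delta=\mathcal P\eta^K-\eta^K$ and $\epsilon_\phi=\ell_{2,\mu}(\eta^K,\Pi\eta^K)$. Then $e=\eta^\star-\eta^K$ equals $e_1+e_2$, where $e_1,e_2$ are the zero-mass solutions of
$$e_1=\Pi\mathcal Pe_1-(I-\Pi)\eta^K,\qquad e_2=\Pi\mathcal Pe_2+\Pi\Delta.$$
The two terms defining $e_1$ are orthogonal. Contraction therefore gives $\ell_{2,\mu}^2(e_1,0)\le H\epsilon_\phi^2$.

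To bound $\Delta$, let $f_k=e^{\mathrm ik\xi}$ and $\psi(x)=\tilde f(r+\gamma x)$, in grid units. By the Bellman equation for $\eta^\pi$, the number $\widehat{\Delta(s)}(\xi)$ is an average of the difference between $\psi$ and its linear interpolant at the integers. Inside each unit cell, $\psi$ has at most one kink, where its slope jumps by $4\gamma h(\xi)$ in modulus. The interpolation error is at most a quarter of this jump. So $S_\Delta\le h$.

By (2) and (3), $S_{e_2}\le Gh=Hh$. Also $S_e\le2$ by Proposition 3.1. Hence
$$S_e\le S_{e_1}+\min\{2,Hh\}.$$
For zero-mass families, Parseval's identity reads $\ell_{2,\mu}^2(e,0)=\frac\iota{8\pi}\int_{-\pi}^\pi S_e^2/h$. Therefore
$$\ell_{2,\mu}^2(e,0)\lesssim H\epsilon_\phi^2+\iota\int_0^\pi\min\{\xi^{-2},H^2\xi^2\}\,d\xi\lesssim H\epsilon_\phi^2+\iota\sqrt H.$$
Finally use $\ell_{2,\mu}^2(\eta^K,\eta^\pi)\le\iota$ and $W_1^2\le H\ell_2^2$. ∎

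### C.3 Proof of the Lower Bound in Theorem 3.1

**The instance.** Use grid units, and let $a\in(0,1/4]$ be a universal constant fixed below. Put
$$R=\sqrt H/a,\qquad l=\lceil H\log(1/a)\rceil,\qquad n=\lceil H\rceil.$$
Choose integers $c_1,\dots,c_N\in[K/4,3K/4]$ at mutual distance at least $4R$, where $N\simeq K/\sqrt H$ is a power of $4$.

There are $N$ lanes of equal mass. Lane $i$ cycles through layers $0,\dots,l+1+n$. A state also carries a sign and an offset:

- The sign is redrawn uniformly on entering layers $0$ and $l+1$. Otherwise it is kept.
- In layers $l+2,\dots,l+1+n$ with sign $-$, the offset is a fresh uniform draw from $\{0,1/2\}$. Elsewhere it is zero.

Let $V(s)$ be $c_i$ plus the offset, and let the reward be $V(s)-\gamma V(s')$. It lies in $[0,K/H]$ when $K\ge2H$. The return from $s$ is exactly $V(s)$.

Tie layer $l$ to layer $l+1$. The features are exact, because the odd parts of $\eta^\pi$ vanish on both layers.

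**The fixed point.** Let $\zeta_j$ be the odd part of $\eta^\circ$ at layer $l+1$ of lane $j$. Let $\mathcal B_{(i)}$ be the backup with reward $(1-\gamma)c_i$. Modify $\eta^\circ$ by halving each $\zeta_j$, and by giving layer $l-t$ of lane $i$ the odd part
$$\tfrac12\sum_jU_{ij}\mathcal B_{(i)}^t\zeta_j,\qquad0\le t\le l.\tag{4}$$
A redrawn sign erases the odd part of the next layer. Lemma 5.1 then shows that the modified family is fixed by $\Pi\mathcal P$, so it equals $\eta^\star$.

**The size of $\zeta_j$.** Let $c_j+Y_\pm$ have the laws given by $\eta^\circ$ at layer $l+1$. By (1), $\mathbb EY_\pm^2\le H/4$ and $\mathbb EY_\pm^4\lesssim H^2$.

For sign $-$, each of the errors $\epsilon_1,\dots,\epsilon_n$ comes from rounding a number plus an independent offset. The rounding variances at $x$ and $x+1/2$ sum to at least $1/4$. Hence $\mathbb EY_-^2\ge\frac18\sum_{t=1}^n\gamma^{2t}\gtrsim H$. Hölder's inequality gives $\mathbb E|Y_-|\ge4a\sqrt H$ for a universal $a$, independently of $l$. This fixes $a$.

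For sign $+$, the offset stays zero for the next $l$ steps. Rounding preserves $\mathbb E|X-c_j|$. So $\mathbb E|Y_+|\le\gamma^l\sqrt H/2\le a\sqrt H$.

**Amplification.** Fix $i$ and $t\le a^2H/4$, so that $\gamma^t\ge1/2$. The map $\mathcal B_{(i)}^t$ sends $c_j+Y_\pm$ to $c_j'+Y'_\pm$. Here $c_j'=c_i+\gamma^t(c_j-c_i)$, and $Y'_\pm$ is $\gamma^tY_\pm$ plus martingale noise of variance at most $t/4$. Thus
$$\mathbb E|Y_-'|-\mathbb E|Y_+'|\ge a\sqrt H,\qquad\mathbb E(Y'_\pm)^2\le H/2.$$
The centers $c_j'$ are at least $2R$ apart. So
$$F(x)=\sum_j\operatorname{sgn}(U_{ij})(R-|x-c_j'|)_+$$
is $1$-Lipschitz, and
$$\big|\operatorname{sgn}(U_{ij})F(c_j'+y)-(R-|y|)\big|\le2(|y|-R)_+\le y^2/(2R).$$
It follows that $\operatorname{sgn}(U_{ij})\langle F,\mathcal B_{(i)}^t\zeta_j\rangle\ge a\sqrt H/4$. The pairing of $F$ with (4) is therefore at least $a\sqrt{NH}/8$.

The two states of the pair have the same true return. In the original units, their mean squared $W_1$ error is thus $\gtrsim\iota^2NH\simeq H^{5/2}/K$. These pairs carry a constant fraction of $\mu$.

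To make the stationary law unique, redraw the lane with a small probability on leaving the last layer, keeping the reward unchanged. This preserves $\mu$. It also preserves exactness, since the rewards up to that transition telescope to the same value for both signs. The bound persists by continuity. ∎

## D Omitted Results and Proofs in Section 4

The lower bounds use Le Cam's method in the following form. Suppose two instances share $\mu$, their $T$-sample laws have KL divergence at most $1/2$, and their targets are at distance $D$ in $L^2(\mu)$. Then every estimator has risk at least $D^2/8$ on one of them. Coins with parameters $(1\pm\delta)/2$ have KL divergence at most $4\delta^2$ for $|\delta|\le1/2$.

### D.1 Proof of Theorem 4.1

The tail average is a bounded linear combination of two averages starting at time zero. So it suffices to treat the average $\bar\eta$ of $\eta_0,\dots,\eta_{T-1}$.

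**Energy inequality.** At frequency $\xi$, let $e_t=\hat{\mathbf m}_t-\hat{\mathbf m}^\star$. Let $x_t$, $y_t$ and $\zeta_t$ be the Fourier transforms of
$$(\eta_t-\eta^\star)(s_t),\qquad\mathcal B_{r_t}(\eta_t-\eta^\star)(s_t'),\qquad\mathcal B_{r_t}\eta^\star(s_t')-\eta^\star(s_t).$$
Then $e_{t+1}=e_t-\alpha\phi(s_t)(x_t-y_t-\zeta_t)$, and $\phi(s_t)\zeta_t$ has mean zero given the past.

Put $u_t=\mathbb E\|e_t\|^2$, $n_t=\mathbb E|x_t|^2$ and $D_t=\mathbb E|x_t-y_t|^2$. By (2), $\mathbb E|y_t|^2\le Qn_t$. Expand the square and use
$$2\operatorname{Re}\bar x(x-y)=|x|^2-|y|^2+|x-y|^2.\tag{5}$$
This gives
$$u_{t+1}\le u_t-\alpha(n_t-Qn_t+D_t)+2\alpha^2(D_t+v).$$
For $\alpha=1/4$ it reads $8u_{t+1}+D_t+2(I-Q)n_t\le8u_t+v$. All these functions are $O(h)$, so $G(I-Q)n_t=n_t\ge0$. Summing over $t$ and applying $G$ yields
$$G\Big(8u_T+\sum_{t<T}D_t\Big)\le G(8u_0+Tv).\tag{6}$$

**Residual of the average.** Let $R_t=\mathbb E[\phi(s_t)(x_t-y_t)\mid\text{past}]$, which is linear in $\eta_t-\eta^\star$. Let $\bar R$ be the average of the $R_t$, and put $\varrho^2=\mathbb E\|\bar R\|^2$.

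Summing the recursion shows that $T\bar R$ equals $4(e_0-e_T)$ minus a martingale. Its increments have second moments at most $2D_t+2v$. Hence $T^2\varrho^2\lesssim u_0+u_T+\sum_tD_t+Tv$, and (6) gives
$$G\varrho^2\lesssim T^{-2}Gu_0+T^{-1}Gv.\tag{7}$$

Let $e=\bar\eta-\eta^\star$. The Fourier transform of $e-\Pi\mathcal Pe$ is $\phi^\top\Sigma^{-1}\bar R$. So (2) gives $S_e\le QS_e+\lambda^{-1/2}\varrho$, and (3) gives
$$S_e\le\lambda^{-1/2}G\varrho.\tag{8}$$

**Summing over frequencies.** A trigonometric polynomial of degree $K$ that is bounded by $1$ has derivative bounded by $K$ (Bernstein's inequality). Pairing with unit vectors extends this to $L^2(\mu)$-valued polynomials. Proposition 3.1 therefore gives $\|\hat\eta^\star(\xi)-1\|_{L^2(\mu)}\le K|\xi|$, and the same bound holds for $\nu_0$. With $w=\min\{1,K\sqrt h\}$, we obtain
$$u_0\lesssim w/\lambda,\qquad Gv\le1-S_{\eta^\star}^2\lesssim w.$$

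Fix $\xi\in[-\pi,\pi]$ and let $J=\lceil4H\log(e+K|\xi|)\rceil$. Then
$$Q^jw(\xi)\le\min\{1,K|\xi|\gamma^{j/2}\}\le e^{1-j/J}.$$
Split the series $G\varrho$ into blocks of length $J$. Cauchy–Schwarz, Jensen and (7) give
$$G\varrho(\xi)\le\sum_{k\ge0}\sqrt{J\,Q^{kJ}G\varrho^2(\xi)}\lesssim\sum_{k\ge0}e^{-k/2}\sqrt{\frac{J^2}{\lambda T^2}+\frac JT}.$$
Since $J\lesssim\lambda T$, (8) yields
$$S_e(\xi)^2\lesssim\frac{H\log(e+K|\xi|)}{\lambda T}.\tag{9}$$
The theorem follows from $\langle f,\nu\rangle=\frac1{2\pi}\int\overline{\hat f}\,\hat\nu$ and Minkowski's inequality. ∎

### D.2 Proof of Corollary 4.1

Let $f$ be $\kappa$-Hölder and $2^j\le K$. On the band $\pi2^{-j-1}\le|\xi|\le\pi2^{-j}$ we have $|e^{\mathrm i2^j\xi}-1|\ge1$. Parseval's identity for $f_{k+2^j}-f_k$ bounds the integral of $|\hat f|^2$ over the band by $O(K(2^j/K)^{2\kappa})$. By Cauchy–Schwarz, the integral of $|\hat f|$ over the band is $O((2^j/K)^{\kappa-1/2})$. The remaining frequencies, $|\xi|\lesssim1/K$, contribute $O(1)$. Summing with the logarithmic weight proves claims 1 and 2.

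Claim 3 follows from $\|f\|_A\le\sqrt{K+1}$. For claim 4, the indicators of all initial segments satisfy $|\hat f(\xi)|\le\min\{K+1,\pi/|\xi|\}$. Apply Minkowski's inequality and (9) to this common envelope. ∎

### D.3 Proof of Theorem 4.2

Use grid units and put $M=\lfloor K/(32H)\rfloor$. We will choose an integer center $c\in[K/8,7K/8]$. Every reward has the form $(1-\gamma)c+z$ with $|z|\le2M$, which lies in $[0,K/H]$. We call $z$ the *shift*. In coordinates centered at $c$, the backup is $X\mapsto\mathrm{rd}(z+\gamma X)$. We denote it by $\mathcal C_z$; it does not depend on $c$.

**Step 1: a source containing all frequencies.** Take three states $o,s_+,s_-$. From $o$ the shift is zero. The chain moves to a uniformly chosen $s_\pm$ with probability $p$, and otherwise stays at $o$. Both $s_\pm$ return to $o$. The shift from $s_+$ is zero, and the shift $Z$ from $s_-$ is uniform on $\{-M,\dots,M\}$.

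Let $\eta_o$ be the tabular fixed point at $o$, and set
$$\nu_+=\mathcal C_0^3\eta_o,\qquad\nu_-=\mathcal C_0^2\,\mathbb E\mathcal C_Z\eta_o.$$
These laws are supported in $|x|\le H(M+1)\le K/16$, since backups with $|z|\le M$ preserve that interval.

The chain stays at $o$ for $t$ steps with probability at least $1-pt$. Hence $\eta_o\{0\}\ge1-pt-\gamma^tK$. Given $\epsilon>0$, take $t=\lceil H\log(2K/\epsilon)\rceil$ and $p=\epsilon/(2t)$. Then $\eta_o\{0\}\ge1-\epsilon$. So $\hat\nu_+-\hat\nu_-$ is uniformly within $4\epsilon$ of $1-\hat\rho$, where $\rho$ is the law of $\mathrm{rd}(\gamma\,\mathrm{rd}(\gamma Z))$.

Every integer is within $1/2$ of $\gamma\mathbb Z$. Applying this twice gives $\rho_k\ge1/(4(2M+1))$ for $|k|\le\lfloor\gamma\lfloor\gamma M\rfloor\rfloor$. Consequently, for large $K$,
$$1-\operatorname{Re}\hat\rho(\gamma\xi)\gtrsim\min\{1,M^2\xi^2\}\gtrsim_\gamma1\qquad(1/K\le|\xi|\le\pi).\tag{10}$$

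In uncentered coordinates, define
$$\Phi(x)=\sum_k(\nu_+-\nu_-)_k\,\tilde f(x+\gamma k),\qquad F_k=\int\Lambda(x-k)\Phi(x)\,dx.$$
Poisson summation gives
$$\hat F(\xi)=\hat f(\xi)\sum_jq(\xi_j)^2(\hat\nu_+-\hat\nu_-)(-\gamma\xi_j).$$
The real part of the sum is at least $q(\xi)^2(1-\operatorname{Re}\hat\rho(\gamma\xi))-4\epsilon$, and $q\ge4/\pi^2$ on $[-\pi,\pi]$. Fix $\epsilon$ small, depending only on $\gamma$. Then $p\simeq_\gamma1/\log K$, and (10) gives $|\hat F|\gtrsim_\gamma|\hat f|$ for $1/K\le|\xi|\le\pi$.

The frequencies $|\xi|<1/K$ contribute at most $(\pi K)^{-1}\sum_k|f_k|\le\|f\|_A/\pi$ to $\|f\|_A$. Hence $\|F\|_A\gtrsim_\gamma\|f\|_A$.

**Step 2: the center and the kernel.** The sequences $\chi_c(k)=\Lambda((k-c)/M)$, for $c\in M\mathbb Z$, sum to one. Each has Wiener norm one, because its transform is a modulated Fejér kernel. Only $O(H)$ of them meet the support of $F$, and for large $K$ their centers lie in $[K/8,7K/8]$. Choose $c$ with $\|\chi_cF\|_A\gtrsim_\gamma\|f\|_A$.

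Let $g^0$ be the real sequence whose transform is the phase of $\widehat{\chi_cF}$, and put $g_k=(\chi_cg^0)_{c+k}$. Then $g$ is supported in $|k|<M$, $\sup|\hat g|\le1$, and
$$\int\tilde g(x)\Phi(c+x)\,dx=\sum_kg_kF_{c+k}=\|\chi_cF\|_A\gtrsim_\gamma\|f\|_A.\tag{11}$$

Take orthonormal vectors $e_{\rm in}$, $e_{\rm mid}$, $e_{\rm out}$ and $(e_y)_{|y|\le M}$. Set
$$b(z)=\tfrac12\sum_y\tilde g(z+\gamma y)e_y,\qquad\Gamma=\int b(z)b(z)^\top dz.$$
The function $b$ vanishes for $|z|\ge2M$. At most four of the tents $\Lambda(\cdot+\gamma y)$ are nonzero at any point. Since $\tilde g(x)^2\le\sum_kg_k^2\Lambda(x-k)$ and $\sum_kg_k^2\le1$, we get $\|b(z)\|\le1$. Plancherel's theorem and $\sup|\hat g|\le1$ give
$$u^\top\Gamma u\le\tfrac14\Big\|\sum_yu_y\Lambda(\cdot+\gamma y)\Big\|_{L^2}^2\le\|u\|^2.$$

**Step 3: the instance.** Give the source total mass $1/2$, so that $\{s_+,s_-\}$ has mass $p'=p/(2+2p)$.

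The remaining states form *links*. A link $(a,b,z,\theta)$ of weight $w$ has states $(1,\pm)$ and $(2,\pm)$, each of mass $w/2$:

- From $(1,\sigma)$ the shift is $z$ and the next state is $(2,\sigma')$, with $\mathbb E[\sigma'\mid\sigma]=\theta\sigma$.
- From $(2,\sigma)$ the shift is zero and the next state is a uniformly chosen $(1,\pm)$.
- The *odd feature vector* is $\sigma a$ at $(1,\sigma)$ and $\sigma b$ at $(2,\sigma)$.

The odd feature vector is zero at $o$ and $\pm\sqrt{\lambda/p'}\,e_{\rm in}$ at $s_\pm$. We use these links:

| $a$ | $b$ | shift | $\theta$ | weight |
|---|---|---|---|---|
| $e_{\rm mid}$ | $e_{\rm in}$ | $0$ | $\delta$ | $\lambda$ |
| $e_y$ | $e_{\rm mid}/\sqrt{2M+1}$ | $y$ | $1$ | $\lambda$ for each $y$ |
| $e_{\rm out}/\sqrt{4M}$ | $b(z)$ | $z$ | $1$ | $\lambda\,dz$ on $[-2M,2M]$ |
| $e_{\rm out}$, or a column of $(I_{2M+1}-\Gamma)^{1/2}$ | $0$ | $0$ | $1$ | $\lambda$ each |

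Their total mass is at most $K\lambda\le1/2$. Put the unused mass on a link with $a=b=0$. The odd features then have covariance exactly $2\lambda I$.

Add the indicators of $\{o\}$, of $\{s_+,s_-\}$ and of the remaining states. They are orthogonal to the odd features and span the constants. For small $c_\gamma$ we have $\lambda\le p'/2$. Dividing all features by $\sqrt2$ gives $\|\phi\|\le1$ and $\Sigma\succeq\lambda I$. The measure $\mu$ is stationary and independent of $\delta$.

**Step 4: the fixed point.** The equations for the first two indicators give $\eta^\star(o)=\eta_o$. Let $m$ be the coefficients of the odd features, before division by $\sqrt2$. Their equations are
$$m_{\rm in}=\tfrac14\sqrt{p'/\lambda}\,(\mathcal C_0-\mathbb E\mathcal C_Z)\eta_o,\qquad m_{\rm mid}=\tfrac\delta2\,\mathcal C_0m_{\rm in},$$
$$m_y=\frac{\mathcal C_ym_{\rm mid}}{2\sqrt{2M+1}},\qquad m_{\rm out}=\frac1{4\sqrt{4M}}\sum_y\int\tilde g(z+\gamma y)\,\mathcal C_zm_y\,dz.$$
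For integer $y$, the map $\mathcal C_y$ is $\mathcal C_0$ followed by translation by $y$. Substituting $x=z+\gamma y$ in each integral gives
$$\langle f,m_{\rm out}\rangle=\frac\delta{64}\sqrt{\frac{(2M+1)p'}{4M\lambda}}\int\tilde g(x)\Phi(c+x)\,dx.$$
By (11) and orthogonality of the features, the targets for $\delta$ and $-\delta$ are at distance $\gtrsim_\gamma|\delta|\sqrt p\,\|f\|_A$.

Only the first link depends on $\delta$, so the sample KL divergence is at most $4T\lambda\delta^2$. Take $\delta=1/(4\sqrt{\lambda T})$ and apply Le Cam's method.

Finally, replace the next state by an independent draw from $\mu$ with a small probability. This makes $\mu$ the unique stationary law and does not increase the divergence. By continuity, it preserves the distance up to a factor of two. ∎

### D.4 Proof of Theorem 4.3

**The instances.** Use the original units. Let $N$ be a power of $4$, and let $l$ be the least integer with $\vartheta:=\gamma^l\le1/(8NH)$. Put $g=\sqrt N/2$. Since $\vartheta>\gamma/(8NH)$, we can take $N$ so large that
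$$g\ge32H,\qquad\frac{\log g}{\log(1/\vartheta)}\ge\frac{1-\beta}2.\tag{12}$$

The states are $(i,t,\sigma)$, with $1\le i\le N$, $0\le t\le l$ and $\sigma=\pm1$.

- For $t<l$ the next state is $(i,t+1,\sigma)$. The reward is $i/N$ if $t=0$, and zero otherwise.
- At $t=l$ the reward is Bernoulli with parameter $(1+\sigma\delta)/2$. The next state is uniform on layer $0$.

The unique stationary law is uniform. Tie layer $l$ to layer $0$. When $\delta=0$ the return law does not depend on $\sigma$, so the features are exact.

**The fixed point.** By Lemma 5.1, the even parts of $\eta^\star$ solve the tabular equation of $\mathcal M_0$, for every $\delta$. Let $\nu$ be their average over layer $0$, and put $\zeta=\frac14(\mathcal B_1-\mathcal B_0)\nu$. This measure has mass zero, first moment $1/4$, and $\sum_k|\zeta_k|\le1/2$.

Let $\mathcal A_i=\mathcal B_{i/N}\mathcal B_0^{l-1}$. By Lemma 5.1 and $U\mathbf 1=\mathbf 1$, the odd parts on layer $0$ are $\delta m_i$, where
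$$m_i=\zeta+\tfrac12\mathcal A_im_i',\qquad m_i'=\sum_jU_{ij}m_j.\tag{13}$$
In particular $\eta^\star=\eta^\circ$ in $\mathcal M_0$. A backup multiplies the first moment of a zero-mass measure by $\gamma$. So every $m_i$ and $m_i'$ has first moment $1/(4-2\vartheta)\ge1/4$.

For a word $w=(w_1,\dots,w_j)$, write
$$\mathcal A_w=\mathcal A_{w_1}\cdots\mathcal A_{w_j},\qquad U_w=\prod_{k<j}U_{w_kw_{k+1}},\qquad x_w=\sum_{k\le j}\vartheta^{k-1}w_k/N.$$
Let $J$ be the largest integer with $\vartheta^J\ge\iota$, and take $K$ large enough that $J\ge2$. Iterating (13) gives
$$m_i=\zeta+\sum_{j=1}^{J-1}2^{-j}\sum_{|w|=j}U_w\mathcal A_w\zeta+2^{-J}\sum_{|w|=J}U_w\mathcal A_wm'_{w_J},\tag{14}$$
where all words start with $i$. We have $2^{-j}\sum_{|w|=j}|U_w|=g^{j-1}/2$. So the terms before the last sum have total variation at most $g^{J-2}$.

**The statistic.** Put $b=H\vartheta^J$. Successive roundings move a point by at most $H\iota\le b$ in total. Hence $\mathcal A_wm'_{w_J}$ is supported in $[x_w-b,x_w+2b]$. Distinct words of length $J$ satisfy
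$$|x_w-x_{w'}|\ge\vartheta^{J-1}\Big(\frac1N-\frac\vartheta{1-\vartheta}\Big)>6b.$$

Let $\psi(x)=x/2$ on $[-2,2]$, let $\psi$ vanish outside $[-3,3]$, and interpolate linearly in between. Summing over all words of length $J$, set
$$F(x)=\sum_w\operatorname{sgn}(U_w)\,\psi\big((x-x_w)/b\big).$$
The summands have disjoint supports, so $|F|\le1$ and $F$ is $(1/b)$-Lipschitz.

The function $F$ is affine on the support of each $\mathcal A_wm'_{w_J}$. Its pairing with that measure depends only on the first moment, which is at least $\vartheta^J/4$. Thus
$$\operatorname{sgn}(U_w)\langle F,\mathcal A_wm'_{w_J}\rangle\ge\frac1{8H}.$$
By (14) and (12), for every $i$,
$$\langle F,m_i\rangle\ge\frac{g^{J-1}}{16H}-g^{J-2}\ge\frac{g^{J-1}}{32H}\gtrsim_{\gamma,\beta}K^{(1-\beta)/2}.$$

Since $m_i$ has mass zero, $\langle F,m_i\rangle=\int_{-1}^1m_i\{F>u\}\,du$. Some level set $B$ therefore satisfies
$$\frac1N\sum_im_i(B)\gtrsim_{\gamma,\beta}K^{(1-\beta)/2}.\tag{15}$$
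Also $b\simeq_{\gamma,\beta}1/K$. So a fixed multiple of $k\mapsto K^{-\kappa}F(k\iota)$ is $\kappa$-Hölder, and satisfies the analogue of (15) with exponent $(1-\beta)/2-\kappa$. The rest of the proof applies equally to this statistic.

The claim on negative mass follows from (15), because $\eta^\star(i,0,-1)(B)\le1-m_i(B)/2$ in $\mathcal M_{1/2}$.

**Proof of (1).** Compare $\delta=\pm1/(2\sqrt T)$. The sample KL divergence is at most $4T\delta^2/(l+1)\le1/2$. By (15), the squared distance between the targets is $\gtrsim_{\gamma,\beta}K^{1-\beta}/T$. Apply Le Cam's method.

**Proof of (2).** Use (5) in the Cramér norm, in which $\mathcal B_r$ contracts by $\sqrt\gamma$. For $\alpha\le1$, the homogeneous part of the update then multiplies the expected squared parameter norm by at most $1-\alpha(1-\gamma)\lambda$. By Jensen's inequality, its mean $L_\delta$ is a strict contraction.

We have $\mathbb E_\delta\mathbf m_t=(I-L_\delta^t)\mathbf m^\star_\delta$, where $L_\delta$ and $\mathbf m^\star_\delta$ are affine in $\delta$. The derivative of $L_\delta^t\mathbf m_\delta^\star$ decays geometrically in $t$. Hence
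$$\frac d{d\delta}\,\mathbb E_\delta\,\bar\eta_T(i,0,+1)(B)\Big|_{\delta=0}\longrightarrow m_i(B).$$
One transition has Fisher information $1/(l+1)\le1$ at $\delta=0$. The Cramér–Rao inequality gives
$$\liminf_{T\to\infty}\,T\operatorname{Var}_0\big(\bar\eta_T(i,0,+1)(B)\big)\ge m_i(B)^2.$$
Weighting by $\mu$, summing over $i$ and using (15) completes the proof. ∎
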